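# Optimal internal disclosure in group contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosey, Brookins and Ryvkin show that, in best-shot all-pay contests among groups of equal size, revealing valuations within groups generates more investment than revealing nothing. We show that it generates at least as much as *any* policy that informs players only about their own group, provided that policy attracts no lower types. Against equilibria that are symmetric across groups, the ranking is in first-order stochastic dominance. It holds in expectation against all equilibria if there are two groups or a group's highest valuation is regularly distributed. With a positive outside option, cutoff entry need not be an equilibrium under within-group disclosure, and we construct a partial policy that always beats no disclosure in equilibrium. For the comparison of full and no disclosure under cutoff entry, we lower the known elasticity bound by a factor of four, which is best possible. Finally, two conjectured extensions of the original ranking fail: for some groups of unequal size, and for two large groups with additive investments and bounded valuations.

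## 1 Introduction

Research teams, lobbying coalitions and corporate divisions often compete for a reward that all their members enjoy, and are judged by their best contribution. An organizer who keeps such groups apart must still decide what the members of each group learn about one another. She could publish everyone's type internally, report only a head count, name a leader, or send each member a different noisy message.

Boosey, Brookins and Ryvkin (2025; henceforth, BBR) study this problem in a best-shot all-pay auction with private valuations and endogenous entry. They compare no disclosure (ND), within-group disclosure (WD) and full disclosure (FD), assuming that players enter when their valuations exceed a cutoff. Their main result is that WD yields higher expected aggregate investment than ND. Their second is that FD also beats ND if the elasticity of the type distribution is at least $1/(m-1)$, where $m$ is the group size.

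In this paper, we compare WD with all *internal* policies, meaning those under which a group's signals depend only on that group's valuations and entry decisions. Under any such policy, each group behaves like a single bidder whose valuation is at most that of its strongest entrant. We use this to show that WD cannot be beaten unless types below its entry cutoff participate, provided one of three conditions holds: the competing equilibrium is symmetric across groups, there are two groups, or a group's highest valuation is regularly distributed. In the first case the ranking holds for every nondecreasing function of the groups' investments. The restriction on entry disappears when the outside option is zero.

We then examine entry itself. Disclosure places a group's whole investment on its strongest member, who may therefore prefer to stay out. In an example, this destroys the cutoff equilibrium and reverses the ranking of WD and ND. However, disclosing valuations only in groups with a sufficiently strong leader always preserves the cutoff equilibrium and strictly improves on ND. For FD under cutoff entry, we replace the bound $1/(m-1)$ with the sharp bound $1/[4(m-1)]$.

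Finally, BBR conjecture from numerical experiments that WD also beats ND when two groups differ in size, and when investments are additive. Neither conjecture holds in general. For every size of the smaller group, some larger group and type distribution reverse the ranking. With two groups, additive investments and bounded valuations, investment under ND grows without bound in the group size, while investment under WD stays bounded.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 establishes a bound for individual contests, which Section 5 applies to groups. Section 6 treats the two conjectures, and Section 7 lists what remains open. Appendix A contains the proofs not given in the text.

## 2 Related literature

The best-shot all-pay auction is analyzed by Barbieri, Malueg and Topolyan (2014) under complete information and by Barbieri and Malueg (2016) under private information. BBR add entry and disclosure. Under ND, the first-order conditions in the last two papers already discount a player's valuation by the probability that her bid is her group's best. We show that a global version of this property holds for arbitrary signals, without monotonicity or differentiability.

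Coordination within groups has been studied through cheap talk in weakest-link contests (Barbieri et al., 2019) and through correlation devices (Barbieri and Topolyan, 2024, 2025). Those papers characterize equilibria under particular forms of coordination, whereas we bound investment across all internal policies.

For individuals, Morath and Münster (2008) show that making valuations public lowers expected bids. Amann and Leininger (1996) solve the asymmetric two-bidder auction. Ding (2026) solves it for arbitrary type distributions and shows that weakening one of two symmetric bidders lowers revenue, although weakening a bidder can raise revenue from an asymmetric starting point. Our two-bidder bound allows both bidders to be weakened at once and in different ways. The envelope formula and the virtual valuation argument follow Myerson (1981), and the existence proof in Section 6.2 takes limits of finite bid grids, as in Athey (2001).

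## 3 Model setup

We use the model of BBR, with $n\ge2$ groups of $m\ge2$ risk neutral players. Valuations $v_{ij}$ are private and i.i.d. Their cdf $F$ has a finite mean and interval support with endpoints $0\le\underline v<\overline v\le\infty$. Its density $f$ is continuous on the interior and positive a.e., and its elasticity is $\xi(v)=vf(v)/F(v)$.

Each player either takes an outside payoff $\omega\in[0,\overline v)$ or enters. Entrants receive information and then simultaneously sink nonnegative bids. Group $i$'s investment $X_i$ is its highest bid, or zero if it is empty. The nonempty group with the highest investment wins, with ties broken uniformly, and its entrants receive their valuations. Equilibrium means Bayes–Nash equilibrium, possibly mixed.

**Information disclosure.** A policy is *internal* if the private signals of group $i$'s entrants are a random function of the valuations and entry decisions in group $i$, with the randomization independent across groups. The function may differ between groups. ND, which reveals nothing, is internal. So is WD, which reveals the valuations of a group's entrants to that group. FD reveals all entrants' valuations to all entrants and is not internal. As in BBR, outcomes under WD and FD refer to play in which only *leaders*, the highest-valuation entrants of their groups, may bid a positive amount.

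**Cutoff profiles.** The probability that a player of type $v$ belongs to the group with the highest valuation is
$$p(v)=\frac{m-1}{nm-1}+\frac{m(n-1)}{nm-1}F(v)^{nm-1}.$$
Let $v^*$ be the smallest type with $vp(v)\ge\omega$. In BBR's *cutoff profiles* for ND and WD, types $v\ge v^*$ enter, and the bidding functions are
$$b_{\rm N}(v)=\int_{v^*}^v tF(t)^{m-1}\,dF(t)^{m(n-1)},\qquad b_{\rm W}(v)=\int_{v^*}^v t\,dF(t)^{m(n-1)}.\tag{1}$$
Both are set to zero below $v^*$. Let $Y_i$ be the highest valuation in group $i$ if it is at least $v^*$, and zero otherwise. Its cdf on $[0,\infty)$ is $G(t)=F(\max\{t,v^*\})^m$. Write $Y_{(1)}\ge Y_{(2)}$ for the two largest of the $Y_i$.

We call $F^m$ *regular* if
$$\psi(v)=v-\frac{1-F(v)^m}{mF(v)^{m-1}f(v)}=v-\frac{1-F(v)}{mf(v)}\sum_{j=0}^{m-1}F(v)^{-j}$$
is nondecreasing on $(v^*,\overline v)$. A nondecreasing hazard rate of $F$ is sufficient.

**The principal's objective.** Our main criterion is expected aggregate investment, $B=\mathbb E\sum_iX_i$. BBR's Eqs. (8) and (10) can be written as
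$$B_{\rm N}=\mathbb E\big[Y_{(2)}F(Y_{(2)})^{m-1}\big],\qquad B_{\rm W}=\mathbb E\,Y_{(2)}.\tag{2}$$
Their Proposition 2 is the inequality $B_{\rm W}>B_{\rm N}$.

## 4 Contests among individuals

As a benchmark, consider $n$ individuals. Individual $i$ is present or absent, has a valuation $\theta_i\ge0$, and bids $X_i$, with $\theta_i=X_i=0$ when absent. These data are independent across $i$. Let $W_i(x)$ be her probability of winning when she is present and bids $x$. Assume that
$$X_i\in\arg\max_{x\ge0}\{\theta_iW_i(x)-x\}\ \text{ a.s.},\qquad K_i(t):=\mathbb P(\theta_i\le t)\ge G(t)\ \text{ for all }t\ge0.\tag{3}$$
The $K_i$ may differ and may have atoms and gaps.

Let $H_i$ be the cdf of $X_i$, and let $P_i=\prod_{k\ne i}H_k$. Appendix A.1 shows that $H_i$ has no atom at a positive bid and that $X_i$ also maximizes $\theta_iP_i(x)-x$.

For $\lambda>0$, let $t_i(\lambda)$ be the largest maximizer of $P_i(x)-x/\lambda$. Adding the optimality inequalities of two types shows that $X_i\le t_i(\lambda)$ if $\theta_i\le\lambda$, and $X_i\ge t_i(\lambda)$ if $\theta_i>\lambda$. In particular,
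$$H_i(t_i(\lambda))\ge K_i(\lambda)\ge G(\lambda).\tag{4}$$
The convex function $\lambda\mapsto\max_x\{\lambda P_i(x)-x\}$ vanishes at zero and has subgradient $P_i(t_i(\lambda))$. Hence $\theta_iP_i(X_i)-X_i=\int_0^{\theta_i}P_i(t_i(\lambda))\,d\lambda$, which gives
$$X_i=\int_0^\infty\big[P_i(X_i)-P_i(t_i(\lambda))\big]^+d\lambda.\tag{5}$$

**Identically distributed bids.** Suppose $H_i=H$ for all $i$. Represent $X_i$ as $H^{-1}(U)$ with $U$ uniform on $[0,1]$, so that $H(X_i)=U$ whenever $X_i>0$. By (4) and (5),
$$X_i\le\int_0^\infty[U^{n-1}-K_i(\lambda)^{n-1}]^+d\lambda\le\int_0^\infty[U^{n-1}-G(\lambda)^{n-1}]^+d\lambda=b_{\rm W}(G^{-1}(U)).$$
The last equality is (1) integrated by parts. The second inequality is strict in expectation unless $K_i=G$.

**Two bidders.** Suppose $n=2$. Fix $\lambda$, and write $S=1-G(\lambda)$, $s_i=1-H_i$ and $t_i=t_i(\lambda)$. Label the bidders so that $t_2\le t_1$. Optimality of $t_2$ against $H_1$ and of $t_1$ against $H_2$ implies
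$$H_1(t_1)-H_1(t_2)\le\frac{t_1-t_2}{\lambda}\le H_2(t_1)-H_2(t_2).$$
By (4), $s_i(t_i)\le S$. The expected integrands in (5), summed over the two bidders, therefore satisfy
$$\begin{aligned}\int_{t_1}^\infty s_1\,dH_2+\int_{t_2}^\infty s_2\,dH_1&=s_1(t_1)s_2(t_1)+\int_{t_2}^{t_1}s_2\,dH_1\\&\le Ss_2(t_1)+S[s_2(t_2)-s_2(t_1)]\le S^2,\end{aligned}$$
where the integrals exclude their lower endpoints. Integrating over $\lambda$ gives $\mathbb E(X_1+X_2)\le\int_0^\infty(1-G)^2d\lambda=B_{\rm W}$.

Appendix A.2 treats any number of bidders under regularity. Together, these arguments give the following.

**Proposition 1.** *Suppose (3) holds.*

*(i) If the $X_i$ are identically distributed, each is first-order stochastically dominated by $b_{\rm W}(Y_i)$, and the means are equal only if $K_i=G$.*

*(ii) If $n=2$ or $F^m$ is regular, then $\mathbb E\sum_iX_i\le B_{\rm W}$, with no symmetry assumption.*

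## 5 Contests among groups

### 5.1 Within-group disclosure

Fix an internal policy and an equilibrium, treating private randomization as part of the signals. Groups act independently. Thus, whatever its members observe, a nonempty group $i$ that invests $x$ wins with a probability $W_i(x)$, which is nondecreasing in $x$.

Consider an entrant with valuation $v$, information $\sigma$ and equilibrium bid $x$. Let $Z$ be the highest bid of her teammates, or zero if she has none. For every alternative bid $y\ge0$,
$$W_i(\max\{y,Z\})-W_i(\max\{x,Z\})\ge\mathbf 1_{Z\le x}\,[W_i(y)-W_i(x)].\tag{6}$$
If $Z\le x$, this follows from $W_i(\max\{y,Z\})\ge W_i(y)$. If $Z>x$, the left side is nonnegative.

Define her *effective valuation* as $\theta=v\,\mathbb P(Z\le x\mid\sigma)\le v$. Multiply (6) by $v$ and take conditional expectations. Since deviating to $y$ is unprofitable,
$$y-x\ge\theta\,[W_i(y)-W_i(x)]\qquad\text{for all }y\ge0.$$
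Her bid is therefore a global best reply for an individual with valuation $\theta$.

Now let $\theta_i$ be the effective valuation of group $i$'s highest bidder, using the lowest index in a tie, and let $\theta_i=0$ if the group is empty. If no type below $v^*$ enters, then $\theta_i\le Y_i$ and (3) holds. Proposition 1 then yields our main result.

**Proposition 2.** *Consider any internal policy and any equilibrium in which no type below $v^*$ enters.*

*(i) If the groups' investments are identically distributed, then for every nondecreasing $\Phi:\mathbb R_+^n\to\mathbb R_+$,*
$$\mathbb E\,\Phi(X_1,\dots,X_n)\le\mathbb E\,\Phi\big(b_{\rm W}(Y_1),\dots,b_{\rm W}(Y_n)\big).$$
*In particular, $B\le B_{\rm W}$, with equality only if $\theta_i=Y_i$ a.s. for every $i$.*

*(ii) If $n=2$ or $F^m$ is regular, then $B\le B_{\rm W}$ even when the policy and the equilibrium are asymmetric.*

Under ND, $\theta_i=Y_iF(Y_i)^{m-1}$, so BBR's strict inequality is one case of part (i). The proposition also covers disclosure of the number of teammates, one of the policies that BBR set aside as intractable. It covers correlated recommendations too, as well as WD equilibria in which someone other than the leader bids.

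Intuitively, a policy can lower a group's effective valuation by letting a weaker member supply the best shot, or by leaving that bidder unsure that her bid counts. It cannot raise the effective valuation above the leader's.

The condition on entry holds automatically in any symmetric cutoff equilibrium that awards the prize to the group of the highest-valuation entrant. An entrant of type $v$ then wins with probability $p(v)$, so $vp(v)\ge\omega$. When $\omega=0$, the condition is vacuous and entering is always optimal.

**Corollary 1.** *Suppose $\omega=0$, and either $n=2$ or $F^m$ is regular. Then WD maximizes expected aggregate investment over all internal policies and all their equilibria.*

### 5.2 Entry

The cutoff $v^*$ reflects only the marginal type's incentives. Under ND this is enough, since type $v\ge v^*$ earns
$$\Pi_{\rm N}(v)=vp(v)-b_{\rm N}(v)=v^*p(v^*)+\int_{v^*}^vp(t)\,dt\ge\omega.\tag{7}$$
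Under WD she earns $\Pi_{\rm W}(v)=vp(v)-F(v)^{m-1}b_{\rm W}(v)$, which can decrease in $v$.

**Example 1.** *Let $n=m=2$, $\omega=1/3$, and $F$ be uniform on $[1,1.04]$. Under ND, full entry is an equilibrium and $B_{\rm N}\ge8/15$. Under WD and FD, full entry is not an equilibrium, and every symmetric equilibrium with leaders bidding has $B<0.52<8/15$.*

Here $v^*=1$, and (2) gives $B_{\rm N}\ge\mathbb E\,F(Y_{(2)})=8/15$. Under WD or FD, allow each type to enter with any probability, and let $\rho$ be the probability that a group is nonempty. Entrants near the top of the support of entering types are leaders with probability near one. Under WD they bid at least $\rho$ in the limit. Under FD a leader earns $(v-T)^+$, where $T$ is the rival leader's valuation, or zero if there is none. In both cases their limiting payoff is at most $1.04-\rho$. Hence $\rho\le1.04-1/3$. Since $B$ is at most the expected valuation of the weaker leader, $B\le1.04\rho^2<0.52$.

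Such equilibria exist by the Kakutani–Fan–Glicksberg theorem: the measures of entering types form a compact convex set, and entry payoffs are continuous on it.

Thus BBR's Propositions 2 and 4 are valid comparisons of cutoff profiles, but those profiles need not be equilibria. In particular, the FD entry payoff is not always increasing, contrary to their Appendix A.5.

To obtain an improvement on ND that always survives entry, fix $r\in(v^*,\overline v)$. The *threshold policy* discloses valuations within a group if its leader's valuation exceeds $r$, and is silent otherwise. Appendix A.3 proves the following.

**Proposition 3.** *(i) The WD cutoff profile is an equilibrium if $\omega=0$ or if $\xi\le1/(m-1)$ on $(v^*,\overline v)$.*

*(ii) For every $F$ and $\omega$, and every sufficiently high $r<\overline v$, the threshold policy has an equilibrium with entry cutoff $v^*$ and $B>B_{\rm N}$.*

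Silence tells a player that no teammate's valuation exceeds $r$, so she bids more. For types below $r$, this is exactly offset by bidding nothing when a stronger leader is revealed. Their entry incentives are therefore unchanged.

### 5.3 Full disclosure

BBR's cutoff profile for FD has a cutoff $v_{\rm F}^*\le v^*$. When interior, it solves $v[p(v)+A(v)]=\omega$, where
$$A(v)=m(m-1)(n-1)\int_{t_1\ge t_2\ge v}\frac{t_2}{2t_1}F(t_1)^{m-2}F(t_2)^{nm-m-2}[F(t_1)-F(t_2)]\,dF(t_1)\,dF(t_2).$$
Expected aggregate investment in that profile is
$$B_{\rm F}=m^2n(n-1)\int_{t_1\ge t_2\ge v^*_{\rm F}}\Big(\frac{t_2}2+\frac{t_2^2}{2t_1}\Big)F(t_1)^{m-1}F(t_2)^{nm-m-1}\,dF(t_1)\,dF(t_2).\tag{8}$$
Dropping the region $t_2<v^*$ and using (2), we obtain
$$B_{\rm F}-B_{\rm N}\ge\mathbb E\Big[Y_{(2)}\Big(\frac12+\frac{Y_{(2)}}{2Y_{(1)}}-F(Y_{(2)})^{m-1}\Big);\,Y_{(2)}>0\Big].\tag{9}$$

Suppose $\xi\ge1/[4(m-1)]$, so that $F(t)^{4(m-1)}/t$ is nondecreasing. Condition on $Y_{(2)}=t>v^*$ and put $y=F(t)^m$. Then $U=F(Y_{(1)})^m$ is uniform on $[y,1]$, and hence $\mathbb E(y/U)^2=y$. With $k=2(m-1)/m\ge1$, Jensen's inequality gives
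$$\mathbb E\Big[\frac{t}{Y_{(1)}}\,\Big|\,Y_{(2)}=t\Big]\ge\mathbb E\Big(\frac yU\Big)^{2k}\ge y^k=F(t)^{2(m-1)}.$$
Substituting into (9) proves part (i) below. Part (ii) is proved in Appendix A.4.

**Proposition 4.** *(i) If $\xi\ge\frac1{4(m-1)}$ on $(v^*,\overline v)$, the cutoff profiles satisfy*
$$B_{\rm F}-B_{\rm N}\ge\tfrac12\,\mathbb E\Big[Y_{(2)}\big(1-F(Y_{(2)})^{m-1}\big)^2\Big]>0.$$

*(ii) The constant is sharp for every $n,m\ge2$. If $F(v)=v^\alpha$ on $[0,1]$ with $0<\alpha<\frac1{4(m-1)}$, and $\omega$ is sufficiently close to one, then the ND and FD cutoff profiles are equilibria and $B_{\rm F}<B_{\rm N}$.*

## 6 Extensions

Throughout this section $n=2$. Everyone participates, as in the settings of BBR's two conjectures.

### 6.1 Two groups with different sizes

Let the group sizes be $m_1<m_2$, let valuations be bounded, and write $Q=F^{-1}$. In the equilibria of BBR's Section 6.1, group $i$'s effective valuation at quantile $h$ is
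$$a_i^{\rm W}(h)=Q(h^{1/m_i}),\qquad a_i^{\rm N}(h)=h^{1-1/m_i}Q(h^{1/m_i}).\tag{10}$$
Under either policy, the equilibrium conditions are $a_1(H_1)H_2'=a_2(H_2)H_1'=1$. The two groups have the same highest bid, and at most one has an atom at zero.

Define $h_i(z)$ by $\int_{h_i(z)}^1du/a_i(u)=z$, setting $h_i(z)=0$ if there is no solution. Change variables by $dz=-dx/(a_1a_2)$, with $z=0$ at the highest bid. Then $H_i=h_i(z)$ until one of the $h_i$ reaches zero. Expected aggregate investment, $\int(2-H_1-H_2)\,dx$, therefore equals
$$\mathcal B(a_1,a_2)=\int_0^\infty(2-h_1-h_2)\,h_1'h_2'\,dz.\tag{11}$$
Appendix A.5 expands this expression when group 2 is very strong.

**Proposition 5.** *For every $m_1\ge1$ and every sufficiently large $m_2$, there is a distribution $F$, with a continuous positive density on a compact interval, for which $B_{\rm N}>B_{\rm W}$.*

In the construction, the larger group nearly always contains a very high type, and the smaller group nearly never does. Free riding under ND handicaps the larger group, and the smaller group's response more than makes up for the loss.

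### 6.2 Additive aggregation technology

Now let both groups have size $m$, and let $X_i=\sum_jx_{ij}$. Under WD, leaders bidding as in (1) remains an equilibrium, so $B_{\rm W}\le\overline v$. Under ND, a symmetric equilibrium is a function $b$ such that $b(v)$ is optimal for each $v$ when all other players use $b$. Expected aggregate investment is then $2m\,\mathbb E\,b(v)$. The next result, proved in Appendix A.6, does not require solving for $b$.

**Proposition 6.** *Suppose $n=2$, $\overline v<\infty$, everyone participates, and aggregation is additive. A symmetric ND equilibrium exists for every $m$. Along any sequence of such equilibria, expected aggregate investment tends to infinity as $m\to\infty$. It therefore exceeds $B_{\rm W}$ for all sufficiently large $m$.*

With additive investments, many members can be pivotal at once. A group's investment is then no longer limited by what one member is willing to pay.

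## 7 Concluding remarks

With best-shot aggregation and equal group sizes, the advantage of WD over ND is one case of an optimality property. Under the conditions of Proposition 2, no internal policy improves on letting the leader act alone. Unequal sizes, additive investments and the exit of strong types can each reverse the comparison with ND.

Several cases remain open. Proposition 2 does not cover policies that attract types below $v^*$ or share information across groups. Nor does it cover asymmetric equilibria when $n\ge3$ and $F^m$ is irregular. The counterexamples of Section 6 use large groups, so they do not decide BBR's conjectures for nearly equal sizes or for the additive case $n=m=2$.

## References

Amann, E., and W. Leininger (1996). Asymmetric all-pay auctions with incomplete information: The two-player case. *Games and Economic Behavior* 14, 1–18.

Athey, S. (2001). Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. *Econometrica* 69, 861–889.

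Barbieri, S., D. Kovenock, D. Malueg and I. Topolyan (2019). Group contests with private information and the "weakest link." *Games and Economic Behavior* 118, 382–411.

Barbieri, S., and D. Malueg (2016). Private-information group contests: Best-shot competition. *Games and Economic Behavior* 98, 219–234.

Barbieri, S., D. Malueg and I. Topolyan (2014). The best-shot all-pay (group) auction with complete information. *Economic Theory* 57, 603–640.

Barbieri, S., and I. Topolyan (2024). Correlated play in weakest-link and best-shot group contests. *Journal of Mathematical Economics*.

Barbieri, S., and I. Topolyan (2025). A tractable group all-pay auction. *Journal of Economic Theory*, article 106016.

Boosey, L., P. Brookins and D. Ryvkin (2025). Entry and disclosure in group contests. arXiv:2503.20092, version of June 2026.

Ding, Y. (2026). An explicit solution for the two-bidder all-pay auction with arbitrary type distributions. arXiv:2609.14041.

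Morath, F., and J. Münster (2008). Private versus complete information in auctions. *Economics Letters* 101, 214–216.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6, 58–73.

## A Missing derivations and proofs

### A.1 Ties and atoms

We have $P_i(x-)\le W_i(x)\le P_i(x)=W_i(x+)$. Hence any maximizer $x$ of $\theta W_i(x)-x$ also maximizes $\theta P_i(x)-x$, and it satisfies $W_i(x)=P_i(x)$ if $\theta>0$.

Suppose $H_i$ has an atom at $x>0$. Optimality requires $W_i(x)=P_i(x)>0$. Since ties are broken uniformly, no rival has an atom at $x$.

For each $k\ne i$, the function $P_k$ jumps at $x$ by some $J_k>0$. A type of $k$ who bids in $(x-\varepsilon,x)$, with $\varepsilon<x/2$, has valuation at least $x/2$. Bidding just above $x$ would gain her, in the limit, at least $xJ_k/2-\varepsilon$. For small $\varepsilon$, therefore, no rival bids in $(x-\varepsilon,x]$. But then $i$ could lower her bid without reducing her probability of winning, a contradiction. ∎

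### A.2 Proposition 1 in the regular case

Let $x_i(v)=\min\{x\ge0:H_i(x)\ge G(v)\}$ for $v<\overline v$. Since $H_i(0)\ge K_i(0)\ge G(0)$, the variable $x_i(Y_i)$ has the same distribution as $X_i$.

Consider the auxiliary allocation that gives the prize to the highest $x_i(Y_i)$ among those $i$ with $Y_i>0$, breaking ties uniformly. Let $y_i(v)$ be $i$'s winning probability given $Y_i=v>v^*$, and set $y_i(v)=G(0)^{n-1}$ for $v\le v^*$. Then $y_i$ is nondecreasing and $y_i(v)\le P_i(x_i(v))$, with equality when $x_i(v)>0$.

By (4), $t_i(\lambda)\ge x_i(\lambda)$ for $\lambda<\overline v$, so $P_i(t_i(\lambda))\ge y_i(\lambda)$. Larger $\lambda$ contribute nothing to (5). Thus
$$x_i(v)\le\int_0^v[y_i(v)-y_i(\lambda)]\,d\lambda.$$
This holds trivially when $x_i(v)=0$. Taking expectations and applying Fubini's theorem gives
$$\mathbb EX_i\le\mathbb E[\psi(Y_i)y_i(Y_i);Y_i>0]-c,\qquad c=v^*G(0)^{n-1}[1-G(0)].$$
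Summed over $i$, the expectations on the right equal the expected virtual valuation of the auxiliary winner. Since $\psi$ is nondecreasing,
$$\mathbb E\sum_iX_i\le\mathbb E[\psi(Y_{(1)});Y_{(1)}>0]-nc.$$
All these inequalities are equalities when $x_i=b_{\rm W}$ and $y_i=G^{n-1}$. The last bound therefore equals $B_{\rm W}$. ∎

### A.3 Proof of Proposition 3

*Part (ii).* Define
$$\gamma(t)=\min\{1,F(t)/F(r)\}^{m-1},\qquad b_r(v)=\int_{v^*}^vt\gamma(t)\,dF(t)^{m(n-1)}.$$
After silence, let all entrants use $b_r$. After disclosure, let the leader use $b_r$ and the others bid zero. Bids above the range of $b_r$ are never useful.

After silence, a player who bids $b_r(t)$ supplies her group's best shot with probability $\gamma(t)$. If her type is $v$, her marginal payoff in $t$ is $(v-t)\gamma(t)\,dF(t)^{m(n-1)}$. So $t=v$ is optimal if $v\ge v^*$, and a zero bid is optimal otherwise.

A disclosed leader $v>r$ has marginal payoff $[v-t\gamma(t)]\,dF(t)^{m(n-1)}$, which changes sign from positive to negative at $t=v$. Outbidding her is unprofitable for a teammate, who values the gain less and must pay the whole bid.

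It remains to check entry. Since $X_i=b_r(Y_i)$, an entrant of type $v\ge v^*$ wins with probability $p(v)$.

- A type $v<v^*$ would earn $vp(v^*)<\omega$.
- A type $v\in[v^*,r]$ pays $F(r)^{m-1}b_r(v)=b_{\rm N}(v)$ in expectation, and so earns $\Pi_{\rm N}(v)\ge\omega$.
- A type $v>r$ pays at most $b_r(v)\le F(r)^{1-m}b_{\rm N}(v)$. By (7), her payoff is at least
$$\omega+\int_{v^*}^rp(t)\,dt-[F(r)^{1-m}-1]\sup b_{\rm N}.$$

The supremum is finite because $F$ has a finite mean, so the last expression exceeds $\omega$ for sufficiently high $r$. Finally, $\gamma(t)>F(t)^{m-1}$ on $(v^*,\overline v)$. Hence $b_r>b_{\rm N}$ there, and $B>B_{\rm N}$.

*Part (i).* The arguments for bids and for types below $v^*$ apply with $\gamma\equiv1$. If $\omega=0$, entering is optimal because a zero bid is available. Otherwise, use $b_{\rm W}(v)\le vF(v)^{m(n-1)}$ and $p\ge F^{nm-1}$ to obtain
$$\Pi_{\rm W}'=p-(m-1)F^{m-2}f\,b_{\rm W}\ge F^{nm-1}[1-(m-1)\xi]\ge0.$$
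Thus $\Pi_{\rm W}(v)\ge v^*p(v^*)\ge\omega$ for all $v\ge v^*$. ∎

### A.4 Proof of Proposition 4(ii)

Let $\varepsilon=1-F(v^*)$ and $\varepsilon_{\rm F}=1-F(v^*_{\rm F})$. Both cutoffs are at least $\omega$, so both quantities vanish as $\omega\uparrow1$. We have $A(v_{\rm F}^*)=O(\varepsilon_{\rm F}^3)$, and the derivative of $vp(v)$ is bounded away from zero. The cutoff equations therefore give $\varepsilon_{\rm F}=\varepsilon+O(\varepsilon^3)$. Consequently, the part of (8) dropped in (9) is $O(\varepsilon^4)$.

On the remaining domain, put $s_j=1-F(t_j)$, so that $0\le s_1\le s_2\le\varepsilon$. Then
$$\frac12+\frac{t_2}{2t_1}-F(t_2)^{m-1}=(m-1)s_2-\frac{s_2-s_1}{2\alpha}+O(\varepsilon^2),$$
and the weight $t_2F(t_1)^{m-1}F(t_2)^{nm-m-1}$ is $1+O(\varepsilon)$. Integrating,
$$B_{\rm F}-B_{\rm N}=\frac{m^2n(n-1)}3\Big(m-1-\frac1{4\alpha}\Big)\varepsilon^3+O(\varepsilon^4),$$
which is negative for $\omega$ near one.

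The ND profile is an equilibrium by (7). Under FD, a type $v<v_{\rm F}^*$ would earn $\omega v/v_{\rm F}^*<\omega$. For higher types, let $T$ be the highest valuation among rival entrants, or zero if there are none. Let $\pi(y)$ be the winning probability of a group whose leader has valuation $y$. The entry payoff is
$$\Pi_{\rm F}(v)=F(v)^{m-1}\,\mathbb E(v-T)^++v\int_v^1\pi(y)\,dF(y)^{m-1}.$$
Since $v\pi(v)-\mathbb E(v-T)^+\le\mathbb P(T>0)$,
$$\Pi_{\rm F}'(v)\ge F(v)^{nm-1}-(m-1)f(v)\,\mathbb P(T>0).$$
As $\omega\uparrow1$, this bound tends to one uniformly on $[v_{\rm F}^*,1]$. All types above the cutoff therefore wish to enter. ∎

### A.5 Proof of Proposition 5

*Step 1: continuity.* Formula (11) is defined for bounded nondecreasing $a_i$ that are positive on $(0,1]$. Within this class, it is continuous under uniformly bounded a.e. convergence.

Indeed, $\int_h^1du/a_i(u)$ converges for every $h>0$, so the functions $h_i$ converge pointwise. They are convex, so their derivatives converge a.e. The functions $-h_i'$ are uniformly bounded probability densities on $[0,\infty)$, and hence converge in $L^1$ by Scheffé's lemma. Convergence of (11) follows.

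*Step 2: a limiting contest.* Let $a_1(h)=h^\kappa$ with $0\le\kappa<1$. Then $h_1(z)=([1-(1-\kappa)z]^+)^{1/(1-\kappa)}$. Uniformly in $h\in[0,1]$ and for a.e. $z\ge0$,
$$[2-h-h_1(z)]\,[-h_1'(z)]=1-h+(1-\kappa+\kappa h)z+O(z^2).$$
Substituting $h=h_2(z)$ in (11), and writing $z(h)=\int_h^1du/a_2(u)$, gives
$$\mathcal B(h^\kappa,a_2)=\frac12+\int_0^1(1-\kappa+\kappa h)z(h)\,dh+O\Big(\int_0^1z(h)^2dh\Big).$$
Take $R(h)=e^{m_1h}/\varepsilon$ and $\kappa=1-1/m_1$. Since $\log h$ is square integrable on $(0,1)$, Fubini's theorem yields
$$\begin{aligned}\mathcal B(1,R)&=\frac12+\varepsilon\int_0^1ue^{-m_1u}\,du+O(\varepsilon^2),\\ \mathcal B(h^\kappa,hR)&=\frac12+\varepsilon\int_0^1\Big(\frac1{m_1}+\frac{\kappa u}2\Big)e^{-m_1u}\,du+O(\varepsilon^2).\end{aligned}$$
The second coefficient of $\varepsilon$ exceeds the first by at least
$$\int_0^1\Big(\frac1{m_1}-u\Big)e^{-m_1u}\,du=\frac{e^{-m_1}}{m_1}>0.$$
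Fix $\varepsilon\in(0,1)$ such that $\mathcal B(h^\kappa,hR)>\mathcal B(1,R)$.

*Step 3: approximation.* Set $Q(u)=1$ for $u\le1-m_2^{-1/2}$, and $Q(u)=R(u^{m_2})$ otherwise. This function is nondecreasing and bounded uniformly in $m_2$. As $m_2\to\infty$, the functions in (10) converge on $(0,1)$:
$$(a_1^{\rm W},a_2^{\rm W})\to(1,R),\qquad(a_1^{\rm N},a_2^{\rm N})\to(h^\kappa,hR).$$
By Step 1, the strict inequality holds for all sufficiently large $m_2$. For any such $m_2$, approximate $Q$ a.e. by uniformly bounded smooth functions that are at least one and have positive derivative. By Step 1 again, a sufficiently close approximation preserves the inequality. Its inverse is the required $F$. ∎

### A.6 Proof of Proposition 6

Let $\Gamma(x)$ be a player's probability of winning when she bids $x$. Type $v>0$ maximizes $\Gamma(x)-x/v$, and type zero bids zero. Every best reply is therefore nondecreasing in $v$ and at most $\overline v$.

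**Existence.** Restrict bids to multiples of $2^{-k}\overline v$ in $[0,2\overline v]$. Against any common distribution of the others' bids, the best reply is unique for all but finitely many types. Its distribution thus depends continuously on theirs, and Brouwer's theorem gives a symmetric equilibrium $b_k$ of the restricted game. By Helly's theorem, a subsequence converges pointwise to a nondecreasing function $b$.

Suppose $b$ is constant on an interval $I=[v_0,v_1]$ with $v_0>0$ and probability $\delta>0$. Choose a dyadic multiple $t$ of $\overline v$ with $0<t<v_0\delta^{2m-1}/2$. For large $k$, we have $m[b_k(v_1)-b_k(v_0)]<t$. Conditional on all $2m$ types lying in $I$, each group wins with probability $1/2$, and a player who adds $t$ to her bid wins surely. Adding $t$ whenever her own type lies in $I$ is therefore profitable, a contradiction.

So $b(v)$ has no atoms, and the associated $\Gamma$ is continuous. The winning probabilities under $b_k$ then converge uniformly to $\Gamma$. Passing to the limit in the optimality inequalities shows that $b$ is an equilibrium.

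**Divergence.** Suppose that along some sequence $m\to\infty$ there are symmetric equilibria $b_m$ whose group investments $X^{(m)}$ have means at most $C$. Passing to a subsequence, $X^{(m)}$ converges in distribution to some $X$. Let $X'$ be an independent copy of $X$, and let $\Psi$ be the cdf of $D=X'-X$. A single bid has mean at most $C/m$, so $\Gamma_m\to\Psi$ at continuity points of $\Psi$.

*Step 1: a bound on $\Psi$.* Put $w_m(v)=\Gamma_m(b_m(v))$. This function is nondecreasing and has mean $1/2$. For $\underline v<v'<v<\overline v$, the incentive constraint of $v'$ and Markov's inequality give
$$w_m(v)\le w_m(v')+\frac{b_m(v)}{v'}\le\frac1{2[1-F(v')]}+\frac{C}{mv'[1-F(v)]}.$$
Letting $m\to\infty$ and then $v'\downarrow\underline v$ shows that $\limsup_m w_m(v)\le1/2$. The incentive constraint of $v$ implies $\Gamma_m(t)\le w_m(v)+t/v$. Letting $m\to\infty$ and then $v\uparrow\overline v$, and using right continuity, we obtain $\Psi(t)\le1/2+t/\overline v$ for $t\ge0$. Since $D$ is symmetric,
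$$\mathbb P(|D|\le t)\le2t/\overline v.$$

*Step 2: the bound is strict.* For $s>0$, let $\eta_s(x)=\mathbb P(x-s<X\le x)/s$. This is the density of $X+sU$, where $U$ is independent and uniform on $[0,1]$. By Step 1,
$$\int\eta_s^2=\frac{\mathbb E(s-|D|)^+}{s^2}=\frac1{s^2}\int_0^s\mathbb P(|D|\le t)\,dt\le\frac1{\overline v}.$$
Taking a weak $L^2$ limit as $s\downarrow0$ shows that $X$ has a density $\eta$ with $\int\eta^2\le1/\overline v$. The density of $D$ at $t$ is $\int\eta(x)\eta(x+t)\,dx$. For $t\ne0$ this is strictly below $\int\eta^2$, because equality in the Cauchy–Schwarz inequality would make $\eta$ periodic. Hence
$$\Psi(t)-\Psi(0)<t/\overline v\qquad\text{for all }t>0.\tag{12}$$
Also, $\Psi$ is continuous, so $\Gamma_m\to\Psi$ uniformly.

*Step 3: contradiction.* The highest bid, $\beta_m=b_m(\overline v)\le\overline v$, satisfies $\Gamma_m(\beta_m)-\Gamma_m(0)\ge\beta_m/\overline v$. By (12), its only possible limit point is zero. Therefore
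$$\operatorname{Var}X^{(m)}\le m\,\mathbb E\,b_m(v)^2\le C\beta_m\to0.$$
This makes $X$ a constant, although Step 2 shows that it has a density. ∎
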